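# Sharp uniform rates for variable location and scale kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones, McKay and Hu (1994) varied the locations and scales of nonnegative kernels to obtain ideal univariate estimators with bias of order $h^6$, at points where the density is large enough to escape clipping. We determine what such variation can achieve uniformly on $\mathbb R^d$, for densities that may vanish. With the rectangular kernel, matrix bandwidths and four bounded continuous derivatives, there are ideal estimators with variance $O\{(nh^d)^{-1}\}$ whose bias is exactly zero for $d\le3$, exponentially small for $d=4$, and $O(h^{4d/(d-4)})$ for $d\ge5$. For known Hölder smoothness $\beta>0$, a data-based version has supremum norm risk of order $(\log n/n)^{\beta/(2\beta+d)}+n^{-4/(d+4)}$. Neither this rate nor the bias order for $d\ge5$ can be improved by any bounded quasi-concave kernel.

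*Key words and phrases:* Bias reduction, data sharpening, Fefferman–Phong decomposition, minimax rate, variable bandwidth.

## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ on $\mathbb R^d$, and let $K$ be a probability density. A variable location and scale kernel estimator has the form

$$\tilde f(x)=n^{-1}\sum_{i=1}^n|\det H_i|^{-1}K\{H_i^{-1}(x-Y_i)\},\tag{1.1}$$

with centres $Y_i\in\mathbb R^d$ and invertible matrices $H_i$. It is always a density. The usual choice $Y_i=X_i$, $H_i=hI$, with $K$ symmetric, gives bias of order $h^2$ and variance of order $(nh^d)^{-1}$. The estimator is called *ideal* if $(Y_i,H_i)$ is a Borel function of $X_i$ that may depend on $f$ and $h$, and *data-based* if the $(Y_i,H_i)$ depend on the sample alone.

Abramson (1982) reduced the bias to $O(h^4)$ by varying scale, and Samiuddin and El-Sayyad (1990) did so by varying location. Jones, McKay and Hu (1994), henceforth JMH, proved a joint bias expansion for $d=1$ and derived from it ideal estimators with bias $O(h^6)$. Their formulae involve division by $f$ and must be clipped where $f$ is small (see Terrell and Scott (1992) and McKay (1993)). The bias reduction is obtained where the clipping is inactive.

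Later work raised the order and dealt with pilot estimation. Following Choi and Hall (1999), Hall and Minnotte (2002) obtained any fixed order of bias by moving the data, at points of positive density; see also Doosti and Hall (2016). Giné and Sang (2013) proved minimax supremum norm rates for data-based estimators, with four derivatives in any dimension and with six derivatives for $d=1$, on bounded sets where $f$ is bounded away from zero. Sain and Scott (2002) studied bandwidths that annul the bias at a given point, but these depend on the point of estimation, so the result is not of the form (1.1).

Here we remove the lower bound on $f$ and find the limits of the method. In Section 3 we use the rectangular kernel and assume four bounded continuous derivatives. For $d\le3$ we obtain an ideal estimator that is *exactly unbiased at every point*, with the leading variance term of the constant bandwidth estimator. The bias is exponentially small for $d=4$, and is $O(h^{4d/(d-4)})$ for $d\ge5$, with variance still of the usual order. In the univariate setting of JMH, zero bias needs only two bounded continuous derivatives, and any bounded, symmetric, compactly supported kernel will do.

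Section 4 gives lower bounds for bounded quasi-concave kernels. Section 5 shows that the best uniform rate for data-based estimators with such kernels, at known Hölder smoothness $\beta$, is

$$(\log n/n)^{\beta/(2\beta+d)}+n^{-4/(d+4)},\tag{1.2}$$

and that the rectangular kernel attains it. The form (1.1) is therefore minimax on all of $\mathbb R^d$ exactly when $\beta(d-4)\le4d$. This covers every smoothness when $d\le4$, and covers $\beta=6$ up to $d=12$.

These are results on what is attainable, and we do not propose an algorithm for routine use. Our location and scale functions are measurable rather than smooth, and for $d\ge2$ the constructions use both the sharp edges of the kernel and sheared bandwidth matrices. Nonnegativity alone can be had by correcting a higher order kernel estimate (Glad, Hjort and Ushakov (2003)). The question here concerns one nonnegative kernel of weight $1/n$ for each observation.

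The main tool, proved in the Appendix, is an exact positive representation which takes the place of the bias expansion. Its proof uses the localization and induction on dimension of Fefferman and Phong (1978) (see also Bony (2005)), and a flatness condition of the kind studied by Ray and Schmidt-Hieber (2017). Related conditions underlie the mixture approximations of Kruijer, Rousseau and van der Vaart (2010). Our representation imposes no such condition on $f$. It uses many scales at once, and so avoids the saturation that de Boor and Daniel (1974) found for splines with nonnegative coefficients.

## 2. Basic representation and conditions

Write $s_k=2^{-k}$, and let $\|f\|_{C^m}$ be the largest supremum norm of a partial derivative of order at most $m$. Let $\Sigma(\beta,L)$ be the class of densities with $\|f\|_{C^m}\le L$, $m=\lceil\beta\rceil-1$, whose $m$th derivatives are Hölder continuous with exponent $\beta-m$ and constant $L$. The letters $c,C$ denote positive constants whose values may change. We use two conditions.

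**B(I)** $f$ is four times continuously differentiable on $\mathbb R^d$, and $\|f\|_{C^4}\le L$.

**B(II)** $K$ is a bounded density and each set $\{K>\lambda\}$ is convex.

Condition B(II) holds for the Gaussian kernel, the usual spherical and product kernels, and the rectangular kernel $K_0=1_{(-1/2,1/2]^d}$.

Call (1.1) *local at scale $h$* if its $i$th term vanishes outside the ball of radius $Ch$ about $X_i$, with $C$ depending only on $d$. All our estimators are local. Condition A(II) of JMH imposes a form of locality too, but it also keeps the bandwidths above a multiple of $h$. We drop that requirement, and Section 4 shows that this is necessary.

A *component* is a density $p(x)=|\det H|^{-1}K\{H^{-1}(x-Y)\}$. If $\pi$ is the law of the component that an ideal estimator attaches to $X_1$, then

$$E\tilde f(x)=\int p(x)\,\pi(dp),\qquad n\operatorname{var}\tilde f(x)=\int p(x)^2\pi(dp)-\{E\tilde f(x)\}^2.\tag{2.1}$$

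Conversely, suppose that $f=\int p\,\pi(dp)$, where the components have supports of diameter at most $Ch$. Partition $\mathbb R^d$ into half-open cubes $B$ of side $h$, called *blocks*, and put

$$\pi_B(dp)=\Big(\int_Bp\Big)\pi(dp).\tag{2.2}$$

Then $\sum_B\pi_B=\pi$, and $\pi_B$ has mass $\int_Bf$ and is carried by components whose supports meet $B$. Since $f(z)\,dz$ has no atoms, some Borel map on $B$ carries it to $\pi_B$. On blocks of mass zero, use any component of scale $h$ centred in the block. Together these maps define a local ideal estimator with component law $\pi$. This is a blockwise version of the auxiliary variable step in slice sampling (Neal (2003)).

For $K=K_0$ we use uniform densities $1_P/|P|$ on *cells*

$$P=y+A\prod_{i=1}^d(0,a_i],\qquad|\det A|=1,\quad\|A\|\le\Lambda_d,$$

where $\Lambda_d$ depends only on $d$. The $a_i$ are the *sides* of $P$. Let $\mathcal C(s)$ be the set of functions $\int1_P\,\mu(dP)$, where $\mu$ is a nonnegative measure on cells whose sides are all at least $s$. Theorem A.1 states that every nonnegative $f$ satisfying B(I), integrable or not, can be written at every point as

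$$f=\sum_{k\ge0}u_k,\qquad u_k=\int1_P\,\mu_k(dP)\in\mathcal C(s_k),\qquad u_k\le CLs_k^4,\tag{2.3}$$

with $C$ depending only on $d$. We call $k$ the *level* of the cells in $\mu_k$.

Given $h\le1$, put $\sigma_k=\min(h,s_k)$, and cut each side $a$ of each level $k$ cell into $\lceil a/\sigma_k\rceil$ equal parts. This leaves $u_k$ unchanged, and the new cells satisfy

$$\sigma_k/2\le a_i\le\sigma_k,\qquad|P|^{-1}\le(h^{-1}+2s_k^{-1})^d.\tag{2.4}$$

We then have $f=\int p\,\pi(dp)$, with $p=1_P/|P|$ and $\pi=\sum_k|P|\,\mu_k(dP)$.

Finally, for $0\le r\le h$, form $\pi_B^*$ from $\pi_B$ by moving all the mass at levels with $s_k<r$ to the uniform density on $B$. Let $R=\sum_{s_k<r}u_k$. The move subtracts from $\int p\,d\pi_B$ a function lying between $0$ and $R$, and adds $1_B$ times the average of $R$ over $B$. Hence

$$\Big\|\int p\,d\pi_B^*-\int p\,d\pi_B\Big\|_\infty\le\|R\|_\infty\le CLr^4.\tag{2.5}$$

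## 3. Removing the bias

### 3.1 The rectangular kernel in any dimension

Let $v(r)=1$ for $d\le3$, $v(r)=\log(2/r)$ for $d=4$, and $v(r)=r^{4-d}$ for $d\ge5$.

**Theorem 3.1.** *Let $K=K_0$ and let the density $f$ satisfy B(I). Let $0<r\le h\le1$, where $r=0$ is also allowed if $d\le3$. There is an ideal estimator, local at scale $h$, such that for every $x\in\mathbb R^d$*

$$|E\tilde f(x)-f(x)|\le CLr^4,\qquad\operatorname{var}\tilde f(x)\le\frac{f(x)+CL\{h+h^dv(r)\}}{nh^d}.$$

*The constant $C$ depends only on $d$.*

**Proof.** On each block use a Borel map carrying $f(z)\,dz$ to $\pi_B^*$. The mean is $f-R+\bar R$, where $\bar R$ is the blockwise average of $R$. This gives the bias bound. By (2.1), (2.3) and (2.4),

$$nh^d\operatorname{var}\tilde f\le\bar R+\sum_{s_k\ge r}u_k(1+2h/s_k)^d\le f+CL\Big\{r^4+\sum_{s_k\ge r}\big(hs_k^3+h^ds_k^{4-d}\big)\Big\}.$$

Summing the geometric series completes the proof. □

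Three choices of $r$ give the results announced above.

(i) For $d\le3$, take $r=0$. The bias is identically zero, and the variance is at most $(nh^d)^{-1}\{f(x)+O(h)\}$. The leading term is that of the constant bandwidth estimator.

(ii) For $d=4$, take $r=\exp(-h^{-3})$. The same variance bound holds, and the bias is $O\{\exp(-4h^{-3})\}$. We do not know whether it can be made exactly zero.

(iii) For $d\ge5$, take $r=h^{d/(d-4)}$. The bias is $O(h^{4d/(d-4)})$ and the variance is $O\{(nh^d)^{-1}\}$.

### 3.2 General kernels on the line

**Theorem 3.2.** *Let $d=1$, let $K$ be a bounded symmetric density supported in $[-1,1]$, and put $\kappa=\int K^2$. Let the density $f$ be twice continuously differentiable, with $\|f\|_{C^2}\le L$. For each $h\le1$ there is an ideal estimator, local at scale $h$, with*

$$E\tilde f(x)=f(x),\qquad\operatorname{var}\tilde f(x)=(nh)^{-1}\{\kappa f(x)+O(h)\}$$

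*for all $x$. The remainder is uniform in $x$ and $f$.*

**Proof.** Put $h_k=2^{-k}h$, $K_k=h_k^{-1}K(\cdot/h_k)$, $\tau_k=Mh_k^2$ and $b_k=(f-\tau_k)_+$. Nonnegativity gives $|f'|^2\le2Lf$, so $f^{1/2}$ is Lipschitz. Also $|f-K_k*f|\le Lh_k^2$. For $M$ large in terms of $L$, Proposition A.1 and (A.1) below, with $m=2$, therefore give

$$0\le e_k:=b_{k+1}-K_k*b_k\le2\tau_k.$$

Let $\nu_k$ be the law of $\sum_{j>k}h_jZ_j$, where the $Z_j$ are independent with density $K$, so that $\nu_k=K_{k+1}*\nu_{k+1}$. The functions $S_k=K_k*\nu_k*b_k$ converge uniformly to $f$, and $S_{k+1}-S_k=\nu_k*e_k$. Hence

$$f=\sum_{k\ge0}K_k*m_k,\qquad m_0=\nu_0*b_0\ge0,\qquad 0\le m_{k+1}=\nu_{k+1}*e_k\le2\tau_k.$$

This is a mixture of components, so (2.2) yields a local unbiased estimator. Since $m_0=f+O(h)$, the second moment in (2.1) is $\sum_kK_k^2*m_k=\kappa f/h+O(1)$. □

## 4. Limits to bias reduction

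The obstruction is a small mode surrounded by zeros. A mode of width $r$ and height $r^4$ is compatible with any amount of smoothness, yet has mass only of order $r^{d+4}$.

**Theorem 4.1.** *Assume B(II), and let $\beta,L>0$. There are constants $c,C,r_0>0$ and densities $f_r\in\Sigma(\beta,L)$, $0<r\le r_0$, with the following property. Let $\pi$ be any probability measure on components for which $u=\int p\,d\pi$ satisfies $\|u-f_r\|_\infty\le cr^4$. Then there is a set $\mathcal I$ of components, all with $|\det H|\le Cr^d$, such that*

$$cr^{d+4}\le\pi(\mathcal I)\le Cr^{d+4}.\tag{4.1}$$

*Moreover, $\sup_x\{\int p(x)^2d\pi-u(x)^2\}\ge cr^{4-d}$.*

**Proof.** Take $f_r(x)=c_1(|x|^2-r^2)^2$ on the unit ball. Cut it off smoothly outside that ball, and supply the remaining mass by a smooth, widely spread density supported elsewhere. For small $c_1$ this gives $f_r\in\Sigma(\beta,L)$ for all $r\le1/2$.

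Let $D_t$ be the closed ball of radius $t$ about the origin, and let $\operatorname{av}$ denote an average. If a convex set $E$ is not contained in $D_{2r}$, then

$$\operatorname{av}_{D_{r/2}}1_E\le C_d\operatorname{av}_{\partial D_t}1_E\qquad(r\le t\le3r/2).\tag{4.2}$$

To see this, suppose that $E$ meets $D_{r/2}$. It then contains a point $q$ with $|q|=2r$. Every point of $E\cap D_{r/2}$ is of the form $q+\lambda(y-q)$, with $y\in E\cap\partial D_t$ and $1\le\lambda\le5$. After scaling to $r=1$, the map $(y,\lambda)\mapsto q+\lambda(y-q)$ has bounded Lipschitz constant, which gives (4.2).

Let $a$ be half the essential supremum of $K$, and put $v_0=|\{K>a\}|>0$. Let $\mathcal I$ consist of the components whose *core* $Y+H\{K>a\}$ lies in $D_{2r}$. For these,

$$v_0|\det H|\le|D_{2r}|,\qquad\int_{D_{2r}}p\ge av_0.\tag{4.3}$$

For $p\notin\mathcal I$, put $\bar p=\min(p,a/|\det H|)$, so that $\bar p\le p\le2\bar p$ almost everywhere. Each nonempty set $\{\bar p>\lambda\}$ is convex and contains the core, so (4.2) applies to it. Integrate over $\lambda$, and over the shell $T=\{r\le|x|\le(1+\delta)r\}$ with $\delta\le1/2$. This gives $\operatorname{av}_{D_{r/2}}p\le2C_d\operatorname{av}_Tp$.

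On $T$ we have $u\le(9c_1\delta^2+c)r^4$, while on $D_{r/2}$ we have $u\ge(9c_1/16-c)r^4$. For small $\delta$ and $c$, the components outside $\mathcal I$ thus supply at most half of $\int_{D_{r/2}}u$. This proves the lower bound in (4.1). The upper bound follows from $av_0\pi(\mathcal I)\le\int_{D_{2r}}u\le Cr^{d+4}$.

Finally, by (4.3) and the Cauchy–Schwarz inequality,

$$\operatorname{av}_{D_{2r}}\int p^2d\pi\ge\pi(\mathcal I)(av_0)^2|D_{2r}|^{-2}\ge cr^{4-d}.$$

Since $u^2\le Cr^8$ on $D_{2r}$, the last assertion follows for small $r_0$. □

Under B(II), suitable choices of $r$ give three consequences, for small $h$ and large $n$. Worst cases are taken over $x\in\mathbb R^d$ and $f\in\Sigma(\beta,L)$, and $\beta$ may be arbitrarily large.

(a) An ideal estimator with $|\det H_i|\ge ch^d$ has worst-case bias at least of order $h^4$. To see this, take $r$ to be a small multiple of $h$. In particular, no estimator satisfying A(II) of JMH, with constants uniform in $f$, has bias $O(h^6)$ uniformly. Theorem 3.1 with $r=h$ attains order $h^4$ under this constraint.

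(b) For $d\ge5$, an ideal estimator with worst-case variance $O\{(nh^d)^{-1}\}$ has worst-case bias at least of order $h^{4d/(d-4)}$. Here take $r$ to be a small multiple of $h^{d/(d-4)}$. Thus (iii) of Section 3.1 is sharp.

(c) Some $f\in\Sigma(\beta,L)$ is at supremum distance at least $cn^{-4/(d+4)}$ from *every* function of the form (1.1). Indeed, for such a function $\pi(\mathcal I)$ is a multiple of $1/n$, which contradicts (4.1) when $Cr^{d+4}=1/(2n)$.

## 5. Achieving the optimal rate with a pilot estimate

Put $h=(\log n/n)^{1/(2\beta+d)}$ and $\epsilon=h^\beta=\{\log n/(nh^d)\}^{1/2}$. Let $\delta_n=\epsilon+n^{-4/(d+4)}$, which is the rate (1.2).

**Theorem 5.1.** *Let $d\ge1$ and $\beta,L>0$. There is a data-based estimator (1.1) with $K=K_0$, local at scale $h$ and depending on $\beta$ but not on $L$, such that for all large $n$*

$$\sup_{f\in\Sigma(\beta,L)}E\|\tilde f-f\|_\infty\le C\delta_n.$$

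*Conversely, under B(II) every estimator of the form (1.1), local or not, has worst-case risk at least $c\delta_n$ for all large $n$. The constants depend only on $d,\beta,L$ and the kernel.*

**Proof.** Every density estimator has worst-case supremum norm risk at least $c\epsilon$ over $\Sigma(\beta,L)$ (Khas'minskii (1978); Stone (1983)). Together with (c) above, this proves the converse. The construction has three steps.

*Step 1: the pilot.* Divide each block into cubes of side $h/n^2$, and round each observation to the centre of its cube. The estimator will depend only on the rounded sample. This takes countably many values, so the choices made below raise no question of measurability.

Let $g_0$ be the kernel estimate from the rounded sample, with bandwidth $h$ and a smooth signed kernel supported in the unit ball whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Put $g=g_0+\sup(g_0)_-\ge0$. Write $n_B$ for the number of observations in $B$, and $\bar g_B$ for the average of $g$ over $B$. With probability $1-O(n^{-2})$,

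$$\|g-f\|_\infty\le C\epsilon,\qquad\|g\|_{C^4}\le C\max(1,h^{\beta-4}),\qquad\max_B\Big|\frac{n_B}{nh^d}-\bar g_B\Big|\le C\epsilon.\tag{5.1}$$

These are standard bounds, and they need no tail condition, for the following reason. Let $q_B$ be the probability of falling within $2h$ of $B$, so that $\sum_Bq_B\le C$. At most $Cn$ blocks have $q_B\ge1/n$. On these, Bernstein's inequality and a net of polynomial size bound the centred counts, divided by $nh^d$, by $C\epsilon$. They likewise bound the centred $j$th derivatives of the kernel estimate by $C\epsilon h^{-j}$, for $j\le4$.

For any other block, the probability that $m=\lceil\log n\rceil$ or more points fall within $2h$ of it is at most $nq_B/m!$. These probabilities sum to $O(n^{-2})$, and fewer than $m$ points contribute only $O(\epsilon^2h^{-j})$. Taylor's theorem handles the means and the rounding, and (5.1) follows.

On the event (5.1) we also have

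$$g(x)\le C(\bar g_B+\epsilon)\quad\text{for }x\text{ within distance }Ch\text{ of }B.\tag{5.2}$$

This is because $g$ is within $C\epsilon$ of a Taylor polynomial of $f$ on that region, and all norms on polynomials of bounded degree are equivalent.

*Step 2: matching the block counts.* Take $r=n^{-1/(d+4)}$ if $\beta\ge4$, and $r=h$ otherwise. Apply Section 2 to $g$ in place of $f$, and write $g_B=\int p\,d\pi_B$. Then $\sum_Bg_B=g$, and $g_B$ vanishes beyond distance $Ch$ from $B$.

If $\bar g_B\ge\epsilon$, put

$$\nu_B=n\theta_B\pi_B^*,\qquad\theta_B=n_B/(nh^d\bar g_B).$$

Otherwise let $\nu_B$ put mass $n_B$ on the uniform density on $B$. In both cases $\nu_B$ has total mass $n_B$.

Suppose that (5.1) holds. In the first case $|\theta_B-1|\le C\epsilon/\bar g_B\le C$, so (5.2) gives $|\theta_B-1|g_B\le C\epsilon$. The error in (2.5) is at most $C\delta_n$. In the second case both $g_B$ and $n_B/(nh^d)$ are $O(\epsilon)$. Each point is affected by boundedly many blocks, and hence

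$$\Big\|n^{-1}\sum_B\int p\,d\nu_B-g\Big\|_\infty\le C\delta_n.\tag{5.3}$$

*Step 3: choosing $n_B$ components.* Split the components charged by $\nu_B$ into finitely many strata $S$. One *coarse* stratum contains the uniform density on $B$ and all levels with $s_k\ge h$. For each level with $r\le s_k<h$, group the cells according to the cube of an $s_k$-grid in which their centres lie. On (5.1), the coarse stratum has mass at most $Cnh^d$. A level $k$ stratum, which occurs only if $\beta\ge4$, has mass at most $Cns_k^{d+4}$, by (2.3) and the bound on $\theta_B$.

Round each $\nu_B(S)$ up or down to an integer $n_S$, in such a way that $\sum_Sn_S=n_B$. Let $\sigma=h$ for the coarse stratum and $\sigma=s_k$ for the others. By (2.4), the components in $S$ are bounded by $C\sigma^{-d}$.

The sets $\{P:x\in P\}$, indexed by $x$, form a Vapnik–Chervonenkis class of index depending only on $d$, because membership is decided by $2d$ inequalities affine in $x$. Multiply their indicators by a fixed function bounded by $U$. For $m$ independent draws, the expected supremum of the centred sums over the resulting class is at most $CU\sqrt m$ (van der Vaart and Wellner (1996), Section 2.6 and Theorem 2.14.1). Drawing from the normalized restriction of $\nu_B$ to $S$, we see that there exist $p_1,\dots,p_{n_S}\in S$ with

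$$\Big\|\sum_{i=1}^{n_S}p_i-\int_Sp\,d\nu_B\Big\|_\infty\le C\sigma^{-d}\{1+\nu_B(S)^{1/2}\}.$$

Choose such components in every stratum, and assign those of block $B$ to its $n_B$ observations. This defines a local estimator $\tilde f$ for every sample.

Each point is affected by boundedly many coarse strata, and by boundedly many strata of each level. On (5.1), using $ns_k^{d+4}\ge1$, the difference between $\tilde f$ and the mixture in (5.3) is therefore at most

$$C(nh^d)^{-1/2}+Cn^{-1/2}\sum_{r\le s_k<h}s_k^{2-d/2}.$$

The sum is empty for $\beta<4$. Otherwise the second term is $O(n^{-1/2}\log n)$ for $d\le4$, and is $O(n^{-1/2}r^{2-d/2})=O(n^{-4/(d+4)})$ for $d\ge5$. Thus $\|\tilde f-f\|_\infty\le C\delta_n$ on (5.1). Finally, $\tilde f\le Cr^{-d}\le Cn$ always, so the complementary event contributes $O(1/n)$ to the risk. □

## Appendix

We prove the representation (2.3). We first treat functions that are flat near their zeros, then functions with a planar edge, and then functions vanishing quadratically on a curved surface. The general case is reduced to these.

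The first proposition is a device for keeping coefficients nonnegative.

**Proposition A.1.** *Let $w\ge0$, $\tau>0$ and $0\le\tau'\le\tau/4$. Suppose that a number $\lambda'$ and a random variable $\lambda$ both lie within $(w+\tau)/10$ of $w$, and that $|\lambda'-E\lambda|\le\tau/10$. Then*

$$0\le(\lambda'-\tau')_+-E(\lambda-\tau)_+\le2\tau.$$

**Proof.** If $w\le\tau/2$, then $\lambda,\lambda'\le0.65\tau$ and the claim is clear. Otherwise $\lambda,\lambda'\ge0.35\tau$. The difference equals $\lambda'-E\lambda+E\min(\lambda,\tau)-\min(\lambda',\tau')$, which lies between $(-0.1+0.35-0.25)\tau=0$ and $1.1\tau$. □

To verify the hypothesis we use the following bound. If $w$ is a nonnegative function with $w^{1/m}$ Lipschitz, and if $|x-z|\le Cs$ and $\tau=Ms^m$ with $M\ge1$, then

$$|w(x)-w(z)|\le C\{sw(z)^{1-1/m}+s^m\}\le CM^{-1/m}\{w(z)+\tau\}.\tag{A.1}$$

Let $\mathcal G_m(s,a)$ be the set of pointwise sums $\sum_{k\ge0}u_k$ with $u_k\in\mathcal C(s2^{-k})$ and $u_k\le a2^{-mk}$. Each $u_k$ vanishes wherever the sum does. The following rules are then immediate.

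**(R1)** $\mathcal G_m(s,a)$ is closed under averaging of measurably chosen representations. A countable sum of its members, at most $J$ of which are nonzero at any point, lies in $\mathcal G_m(s,Ja)$.

**(R2)** $\mathcal G_4(s,as^4)\subset\mathcal G_4(1,16a)$ for $s\le1$.

**(R3)** If $v_k\in\mathcal G_5(s_k,as_k^4)$ for each $k\ge0$, then $\sum_kv_k\in\mathcal G_4(1,2a)$.

Let $N$ be the centred tensor product cardinal B-spline of degree seven. It is the eightfold convolution of $K_0$, so $N\in\mathcal C(1)$, and its support is $[-4,4]^d$. Put $N_{k,i}(x)=N(2^kx-i)$ for $i\in\mathbb Z^d$. We use these standard facts (de Boor (2001)). At each level the $N_{k,i}$ are linearly independent and sum to one. They satisfy

$$N_{k,i}=\sum_ja_{j-2i}N_{k+1,j},\qquad a_j\ge0,\qquad\sum_ia_{j-2i}=1,\tag{A.2}$$

with $a_j=0$ for $|j|_\infty>4$. Also, there are finitely many numbers $c_l$, summing to one, such that the coefficients $\lambda_{k,i}=\sum_lc_lw\{s_k(i+l)\}$ give $\sum_i\lambda_{k,i}N_{k,i}=w$ for all polynomials $w$ of degree at most four.

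Call a function $w\ge0$ *$m$-flat* if it is $m$ times continuously differentiable and, for some constant $b$,

$$\|w\|_{C^m}\le b,\qquad|\nabla w|\le bw^{1-1/m}.$$

Then $w^{1/m}$ is Lipschitz. *Flat* means 5-flat, and this implies 4-flat. The spline $N$ is flat, as is the fifth power of any nonnegative function with bounded $C^5$ norm.

The property of being $m$-flat is preserved by products and by affine substitutions of bounded slope. It is also preserved on multiplying by a function that satisfies the two inequalities near the support, for example one that has bounded $C^m$ norm and is bounded away from zero there. Constants below depend only on $d$ and on the constants in the hypotheses.

**Proposition A.2.** *If $w$ is $m$-flat, with $m=4$ or $5$, then $w=\sum_{k\ge0}\sum_je_{k,j}N_{k,j}$ with $0\le e_{k,j}\le Cs_k^m$. In particular $w\in\mathcal G_m(1,C)$.*

**Proof.** For polynomials of degree less than $m$, linear independence gives $\lambda_{k+1,j}=\sum_ia_{j-2i}\lambda_{k,i}$. For $w$, Taylor's theorem shows that the two sides differ by at most $Cs_k^m$.

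Put $\tau_k=Ms_k^m$ and $S_k=\sum_i(\lambda_{k,i}-\tau_k)_+N_{k,i}$. Then $S_k\to w$ uniformly, and $S_0$ has bounded nonnegative coefficients. By (A.2), the coefficients of $S_{k+1}-S_k$ are

$$e_{k+1,j}=(\lambda_{k+1,j}-\tau_{k+1})_+-\sum_ia_{j-2i}(\lambda_{k,i}-\tau_k)_+.$$

For a large constant $M$, (A.1) with $z=s_{k+1}j$ verifies the hypotheses of Proposition A.1, the law of $\lambda$ being given by the weights $a_{j-2i}$. Hence $0\le e_{k+1,j}\le2\tau_k$. □

Each coefficient is a continuous function of finitely many values of $w$. This supplies the measurability needed when (R1) is used below.

Now write $x=(x_1,x')$. When $d=1$, functions of $x'$ are constants, and there is one spline in $x'$ at each level, equal to one.

**Proposition A.3.** *Let $\chi(x_1)$ and $w(x')$ be flat. Let $\ell(x')$ be affine with slope at most $b$, and put $y=x_1-\ell(x')$. Suppose that $\chi(x_1)=1$ whenever $w(x')>0$ and $0\le y\le3$.*

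(i) *The function $\chi w1\{y>0\}$ lies in $\mathcal G_5(1,C)$.*

(ii) *Suppose that, near the support of $\chi w$ in $\{y\ge0\}$, a function $W$ has $C^6$ norm at most $b$, vanishes on $y=0$, and satisfies $W\ge\min(1,y)/b$. Then $\chi wW1\{y>0\}\in\mathcal G_5(1,C)$.*

**Proof.** Let $G$ be a smooth, flat, nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then

$$\chi w1\{y>0\}=\chi wG(y)+\int_1^2G'(\sigma)\,w(x')1\{0<y\le\sigma\}\,d\sigma.$$

The first term is flat, so Proposition A.2 applies. For the second, apply Proposition A.2 to $w$. If $P'$ is a cube, then $\{x'\in P',\,0<y\le\sigma\}$ is a cell, whose additional side is $\sigma\ge1$. This proves (i), using $\chi=1$ only for $0\le y\le2$.

For (ii), note that $\partial_1W\ge1/(2b)$ for $0\le y\le y_0$, where $y_0=y_0(b)\le1$. For a small constant $\eta\le y_0/2$, put

$$W_1=\int_0^y\partial_1W\{\ell(x')+\sigma,x'\}\{1-G(\sigma/\eta)\}\,d\sigma,\qquad W_2=W-W_1.$$

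The function $\chi wW_11\{y>0\}$ is a positive mixture of the functions in (i), with edges $\ell+\sigma$ for $0\le\sigma\le2\eta$. So it lies in $\mathcal G_5(1,C)$.

The function $W_2$ has bounded $C^5$ norm and vanishes for $y\le\eta$; extend it by zero to $y<0$. Since $|W_1|\le2b\eta$, we have $W_2\ge y_0/(2b)$ for $y\ge y_0$ if $\eta$ is small enough. For $y\le y_0$, the Lipschitz property of $G^{1/5}$ and the monotonicity of $G$ give

$$W_2\ge c\int_0^yG(\sigma/\eta)\,d\sigma\ge cG(y/\eta)^{6/5},\qquad|\nabla W_2|\le CG(y/\eta).$$

Thus $|\nabla W_2|\le CW_2^{4/5}$, and $\chi wW_2$ is flat. Proposition A.2 completes the proof. □

The next proposition is the central step. A curved zero surface is approached by planar faces of width $s$, placed at distance of order $s^2$ from it. There the function has size $s^4$, which is the source of the exponent in (2.3).

**Proposition A.4.** *Let $\chi(x_1)$ and $\psi(x')$ be flat. Let an interval $J$ and a cube $J'$ contain the $1/b$-neighbourhoods of their supports. Put $t=x_1-\phi(x')$, and suppose that on $J\times J'$*

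$$\|\phi\|_{C^2}\le b,\qquad\|F\|_{C^4}\le b,\qquad t^2/b\le F\le bt^2.$$

*Suppose also that $\chi(x_1)=1$ whenever $x'\in J'$ and $|t|\le1/b$. Then $\chi\psi F\in\mathcal G_4(1,C)$.*

**Proof.** By reflection it suffices to treat $\chi\psi F1\{t>0\}$. On $t=0$ we have $F=\partial_1F=0$ and $\partial_1^2F\ge2/b$. Hence $\partial_1F\asymp t$ for $0\le t\le t_0$, where $t_0>0$ is a constant. We choose a large constant $M$, then a large constant $k_0$, and consider $k\ge k_0$.

Let $F_k$ be the convolution of $F$, at scale $s_k$, with a smooth compactly supported kernel of integral one whose moments of orders one to three vanish. Near the support of $\chi\psi$,

$$|D^j(F_k-F)|\le Cs_k^{4-j}\quad(j\le4),\qquad|D^jF_k|\le Cs_k^{4-j}\quad(4\le j\le6).\tag{A.3}$$

Let $Q$ index those level $k$ splines $N_Q(x')$ whose supports meet that of $\psi$. Let $z_Q$ be the centre of $N_Q$, and put

$$\ell_Q(x')=\phi(z_Q)+\nabla\phi(z_Q)\cdot(x'-z_Q)+Ms_k^2,\qquad y_Q=x_1-\ell_Q(x').$$

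For large $M$,

$$0.9Ms_k^2\le\ell_Q-\phi\le1.1Ms_k^2\quad\text{on }\{|x'-z_Q|_\infty\le6s_k\}.\tag{A.4}$$

Define

$$V_Q=F_k+Ms_k^4e^{-y_Q/s_k},\qquad U_Q(x)=1\{y_Q>0\}\big[V_Q(x)-V_Q\{\ell_Q(x'),x'\}\big],$$

and $S_k=\sum_QN_QU_Q$. Then $S_k\to F1\{t>0\}$ on the support of $\chi\psi$. By (R3), it is enough to show that $\chi\psi S_{k_0}\in\mathcal G_5(s_{k_0},C)$ and that

$$\chi\psi(S_{k+1}-S_k)\in\mathcal G_5(s_k,Cs_k^4).\tag{A.5}$$

Write $s=s_k$. We apply Proposition A.3 after dividing the coordinates by $s$. Flatness constants remain bounded under this scaling, and the condition on $\chi$ holds because $3s+1.1Ms^2\le1/b$.

First let $k=k_0$. Where $y_Q\ge0$ and $t\le t_0$, we have $\partial_1V_Q=\partial_1F+O(s^3)\ge cs^2$. Where $t\ge t_0$, we have $U_Q=F+O(s^4)\ge c$. Since $k_0$ is fixed, Proposition A.3(ii) applies to each $\chi\psi N_QU_Q$. Rule (R1) gives the claim for $S_{k_0}$.

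For (A.5), the refinement relation (A.2) gives, on the support of $\psi$,

$$S_{k+1}-S_k=\sum_{Q,Q'}a_{QQ'}N_{Q'}(U_{Q'}-U_Q),$$

where $Q'$ has level $k+1$, $a_{QQ'}\ge0$ and $\sum_Qa_{QQ'}=1$. By (R1) it suffices to treat one pair with $a_{QQ'}>0$. We work on the cube $I=\{|x'-z_{Q'}|_\infty\le3s\}$. It contains a neighbourhood of the support of $N_{Q'}$, and (A.4) holds on it for both indices. In particular $\ell_Q-\ell_{Q'}\asymp s^2$ on $I$.

With $\ell_\theta=(1-\theta)\ell_{Q'}+\theta\ell_Q$, the fundamental theorem of calculus gives

$$U_{Q'}-U_Q=\int_0^1w_\theta(x')1\{x_1>\ell_\theta(x')\}\,d\theta+W(x)1\{y_Q>0\},\tag{A.6}$$

where

$$w_\theta(x')=(\ell_Q-\ell_{Q'})(x')\,\partial_1V_{Q'}\{\ell_\theta(x'),x'\},\qquad W(x)=\int_{\ell_Q(x')}^{x_1}\partial_1(V_{Q'}-V_Q)(\sigma,x')\,d\sigma.$$

Both factors of $w_\theta$ are comparable to $s^2$ on $I$. For the second factor, this follows from $\partial_1V_{Q'}=\partial_1F+O(s^3)$ and (A.4). The $j$th derivatives of both factors are $O(s^{2-j})$ for $2\le j\le5$, by (A.3). The same holds for $j=1$, by interpolation between orders zero and two on $I$. Hence $w_\theta\asymp s^4$ and $|D^jw_\theta|\le Cs^{4-j}$ for $j\le5$. After scaling, $s^{-4}\psi N_{Q'}w_\theta$ is therefore flat, and Proposition A.3(i) handles the first term of (A.6).

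For the second term, $y_{Q'}\ge y_Q\ge0$, so

$$\partial_1(V_{Q'}-V_Q)\ge\partial_1(F_{k+1}-F_k)+\tfrac78Ms^3e^{-y_Q/s}.$$

By (A.3) with $j=0,1$, the first term on the right contributes at most $C_0s^4\min(1,y_Q/s)$ in absolute value to $W$, where $C_0$ does not depend on $M$. For large $M$ we obtain $W\ge s^4\min(1,y_Q/s)$. Also $|D^jW|\le Cs^{4-j}$ for $j\le6$, and $W=0$ on $y_Q=0$. Proposition A.3(ii), applied to $s^{-4}W$ after scaling, completes the proof of (A.5). □

**Theorem A.1.** *Every nonnegative function $f$ satisfying B(I) lies in $\mathcal G_4(1,CL)$, where $C$ and the cell constant $\Lambda_d$ depend only on $d$. That is, (2.3) holds.*

**Proof.** Take $L=1$ and use induction on $d$, the case $d=0$ being trivial. The localization follows Fefferman and Phong (1978). Put

$$\rho(z)=\max_{|\alpha|\le3}|\partial^\alpha f(z)|^{1/(4-|\alpha|)}\le1.$$

For $z\in\Omega=\{\rho>0\}$, let $f_z(\xi)=\rho(z)^{-4}f\{z+\rho(z)\xi\}$. Its fourth derivatives are bounded by one, and its largest derivative of order at most three at the origin has modulus one. By Taylor's theorem, $\|f_z\|_{C^4}\le C$ on $[-1,1]^d$. Likewise $\rho(z)/2\le\rho\le2\rho(z)$ on $z+\rho(z)[-c_0,c_0]^d$, for some constant $c_0>0$.

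There is a constant $c_1>0$ such that

$$\max\{f_z(0),\partial_1^2f_z(0),\dots,\partial_d^2f_z(0)\}\ge c_1.$$

Otherwise a limit of Taylor polynomials would be a nonzero polynomial $T$ of degree at most three, with $T(\xi)\ge-C|\xi|^4$, $T(0)=0$ and every $\partial_i^2T(0)\le0$. Its gradient at the origin would vanish. Its Hessian there would be positive semidefinite with zero diagonal, and so would vanish. Its cubic part would then vanish too, a contradiction.

Fix a small constant $c_2\le c_0$, and then a much smaller constant $\eta>0$. There are two cases.

*Case 1: $f_z(0)\ge\eta^2$.* Then $f_z\ge\eta^2/2$ on a fixed cube about the origin, which we take inside $[-c_0,c_0]^d$. Let $\omega_z$ be a smooth flat cutoff supported in its interior and equal to one near the origin.

*Case 2: $f_z(0)<\eta^2$.* After permuting coordinates, $\partial_1^2f_z\ge c_1/2$ on $[-c_2,c_2]^d$. Nonnegativity gives $|\partial_1f_z(0)|\le C\eta$. So for $|\xi'|_\infty\le\eta$, the function $\partial_1f_z(\cdot,\xi')$ has a unique zero $\phi(\xi')$ in $[-c_2,c_2]$, and $|\phi|\le c_2/8$. The implicit function theorem gives $\|\phi\|_{C^3}\le C$.

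Put $g(\xi')=f_z\{\phi(\xi'),\xi'\}\ge0$. Since $\nabla g=(\nabla_{\xi'}f_z)(\phi,\xi')$, we have $\|g\|_{C^4}\le C$. Moreover $f_z-g\asymp\{\xi_1-\phi(\xi')\}^2$. In this case let $\omega_z=\chi(\xi_1)\psi(\xi')^2$, where $\chi$ and $\psi$ are smooth and flat. We take $\chi=1$ on $|\xi_1|\le c_2/4$, with support in $|\xi_1|\le c_2/2$, and $\psi=1$ on $|\xi'|_\infty\le\eta/4$, with support in $|\xi'|_\infty\le\eta/2$.

In the original coordinates, every $\omega_z$ equals one on $z+\rho(z)[-c_3,c_3]^d$, for some constant $c_3>0$. Choose a maximal disjoint family of cubes $z_j+\rho(z_j)[-c_3/5,c_3/5]^d$ with $z_j\in\Omega$. Because $\rho$ varies slowly, their fivefold enlargements cover $\Omega$. By comparison of volumes, the cubes $z_j+\rho(z_j)[-c_0,c_0]^d$ have bounded overlap.

Thus $\Theta=\sum_j\omega_{z_j}$ satisfies $1\le\Theta\le C$ on $\Omega$. In the coordinates $\xi$ of any $z_j$, the function $a=1/\Theta$ has bounded $C^5$ norm on $[-c_0,c_0]^d$. Since $f=0$ off $\Omega$, we have $f=\sum_j\omega_{z_j}f/\Theta$. By (R2) and (R1), it remains to show that $\omega_zaf_z\in\mathcal G_4(1,C)$ for each $z=z_j$.

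In Case 1 this function is 4-flat, and Proposition A.2 applies. In Case 2, write

$$\omega_zaf_z=\chi\psi^2\cdot a(f_z-g)+(\chi\psi a)(\psi g).$$

Proposition A.4 applies to the first term. In the second, $\chi\psi a$ is flat, so Proposition A.2 expands it as $\sum_{k,i}e_{k,i}N_{k,i}$ with $0\le e_{k,i}\le Cs_k^5$.

Put $\xi=s_k\zeta$. Then $N_{k,i}\psi g$ is the product of a univariate B-spline in $\zeta_1$ and a nonnegative function of $\zeta'$ with $C^4$ norm at most $C$. The induction hypothesis applies to the latter. The product of an interval and a cell is a cell, so

$$N_{k,i}\psi g\in\mathcal G_4(s_k,C)\subset\mathcal G_4(1,Cs_k^{-4}).$$

At each level the supports have bounded overlap, and $\sum_ks_k^5s_k^{-4}<\infty$. The second term therefore lies in $\mathcal G_4(1,C)$.

Each induction step introduces only reflections, permutations and one shear of bounded slope into a cell. Hence $\Lambda_d$ depends only on $d$. □
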